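# Convincing a Bayesian Observer: Goal-Directed Observer-Aware Planning and its Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer-aware agent often needs to reach a goal while leaving an observer with a particular belief. We study this problem for Observer-Aware MDPs (OAMDPs) with a Bayesian observer, without discounting, step costs or a deadline, and prove that no algorithm can approximate its value. For every $\varepsilon>0$, we construct one fixed OAMDP with ten types in which the agent succeeds if the observer's final posterior on a given set of types exceeds $1/2$. Given the prior, it is undecidable whether the optimal success probability is at least $1-\varepsilon$ or at most $\varepsilon$. This holds although the state is fully observable, the type never changes, and the belief is consulted only once. When zero likelihoods are allowed, we obtain constant undecidable gaps for threshold versions of obfuscation with three types and explicability with four. A separate reduction rules out approximation for legibility measured by Kullback-Leibler divergence at the goal.

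## 1 INTRODUCTION

Observers usually form beliefs in order to make decisions. Suppose that a robot approaches a restricted area, and a guard will open the door only if the robot is more likely than not to be making a delivery. The robot can take its time and choose actions that show its purpose, although those actions sometimes fail. A basic question is how likely the robot is to get through if it behaves optimally.

The Observer-Aware MDP (OAMDP) of Miura and Zilberstein (2021) can express such questions. It covers *legible* (Dragan et al., 2013), *explicable* (Sreedharan et al., 2020) and *deceptive* (Masters and Sardina, 2017) behaviors, and its value problem is PSPACE-complete for Bayesian observers and polynomial horizons. Later works developed approximation algorithms based on belief grids (Miura et al., 2024) and heuristic search (Lepers et al., 2025). For POMDPs, removing both the horizon and the discount makes approximation impossible (Madani et al., 2003). There is good reason to expect OAMDPs to fare better. The observer is uncertain only about a fixed type, so its belief depends on how often each transition occurred and not on their order. Indeed, POMDPs whose hidden variable is fixed can be approximated (Bordais and Raskin, 2026).

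In this paper, we show that this expectation is false. We define goal-directed OAMDPs, which maximize the undiscounted probability of reaching a goal with the observer's belief in a target set (Section 3), and compare them with related models (Section 4). Our main technical result is that a single test on final transition counts can verify an arbitrarily long computation with arbitrarily small error (Section 5). The test enforces order through noise: the agent cannot correct a random error before that error has occurred.

We then prove that, for an observer who makes a yes/no decision about ten types, success probabilities near $1$ cannot be distinguished from those near $0$ (Theorem 1 in Section 6). The environment and the observer's Boltzmann-rational models are fixed, and only the prior varies. With zero likelihoods, constant gaps remain undecidable for an obfuscation threshold with three types and an explicability threshold with four (Theorem 2). These rewards are discontinuous in the belief. We also prove inapproximability for a smooth but unbounded criterion, the Kullback-Leibler legibility cost at the goal (Theorem 3). Goal rewards that are both bounded and continuous remain open.

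## 2 BACKGROUND

**OAMDP** An OAMDP with Bayesian updates (OAMDP$_{BU}$) has finite sets of states $S$, actions $A$ and types $\Theta$, a transition function $T$, an initial state $\iota$, and a reward $R(s,a,b)$ that depends on the observer's belief $b$ over $\Theta$. Starting from a prior $b_0$, the belief evolves as

$$b_{t+1}(\theta)\propto \hat{Pr}(s_{t+1},a_t\mid\theta,s_t)\,b_t(\theta).$$

All probabilities are rational. Policies may be randomized and history-dependent. In our constructions, the observer knows the true dynamics, so that $\hat{Pr}(s',a\mid\theta,s)=\hat\pi(s,a\mid\theta)T(s,a,s')$ for stationary policies $\hat\pi(\cdot\mid\theta)$. The observer is a *BST observer* (Baker et al., 2009) if $\hat\pi(s,a\mid\theta)\propto\exp(\beta Q^*(s,a\mid\theta))$, where $Q^*(\cdot\mid\theta)$ is optimal for a reward associated with $\theta$.

**Register Machines** Let $W\subseteq\mathbb N$ be the halting set. We fix a deterministic register machine that, started with $n$ in its first register and $0$ elsewhere, halts iff $n\in W$ (Minsky, 1967). Each instruction other than halt either increments a register or branches on whether a register is zero, decrementing it if it is not.

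We convert the machine into a finite directed graph $\Gamma$ with distinct initial and final vertices and *integer* variables $x_1,\dots,x_d$, initially $0$. The last variable is scratch space. Each edge is labeled $inc(i)$, $dec(i)$, $zero(i)$ or $nop$.

- A new initial vertex has a *marked* self-loop $inc(1)$, which loads the input, and a $nop$ edge to the first instruction.
- An increment becomes $inc(i)$, and a zero branch becomes $zero(i)$.
- A decrement branch becomes $dec(i)\,[dec(i)\,inc(d)]^*\,zero(i)\,[inc(i)\,dec(d)]^*\,zero(d)$. Its tests can be satisfied iff $x_i\ge1$, and its effect is then to decrement $x_i$.
- After halting, the variables can be decremented freely. All of them are then tested for zero on the way to the final vertex, which has a $nop$ self-loop.

A test $zero(i)$ on a path is *false* if $x_i\ne0$ when it is taken. A path from the initial to the final vertex is *valid* if it has no false test. Thus $n\in W$ iff some valid path takes the marked loop exactly $n$ times. Valid paths end with all variables equal to $0$.

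**Diophantine Approximation** Let $\alpha=\ln2/\ln3$, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. Dirichlet's theorem states that, for each integer $Q\ge1$, there are coprime $p,q$ with $1\le q\le Q$ and $|q\alpha-p|<1/Q$. Since $\alpha$ is irrational, there are coprime $p,q$ with $|q\alpha-p|<1/q$ and $q$ arbitrarily large. The theory of linear forms in logarithms (Baker, 1975, Theorem 3.1) gives an integer $\kappa\ge1$ such that

$$\langle q\alpha\rangle\ge(2q)^{-\kappa}\quad\text{for all integers } q\ge1. \tag{1}$$

We also use the fact that every atom of the Binomial$(t,1/2)$ distribution has mass at most $t^{-1/2}$. Throughout, $\|\cdot\|$ is the maximum norm.

## 3 GOAL-DIRECTED OAMDP

**Definition.** A *goal-directed* OAMDP$_{BU}$ has a goal state $g$ and a target set $\mathcal B$ of beliefs. Every action at $g$ leads to an absorbing terminal state $s_\infty$. The reward is $1$ if $s=g$ and $b\in\mathcal B$, and $0$ otherwise. There is no discounting, so the optimal value is

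$$V^*=\sup_\pi Pr^\pi(\text{the agent reaches } g \text{ with the observer's belief in }\mathcal B).$$

### 3.1 TARGET BELIEFS

Belief thresholds and ambiguity requirements are established objectives in observer-aware planning (e.g. MacNally et al., 2018; Kulkarni et al., 2019). We consider three targets.

**Verdict** For a set $\Theta_+\subseteq\Theta$, the target is $b(\Theta_+)>1/2$. This expresses legibility when $\Theta_+$ consists of the types that share the agent's intention, and deception when it consists of the others.

**Obfuscation** The target is $\max_\theta b(\theta)\le1/2$. No type may end up more likely than not.

**Explicability** The target is $b(\theta_0)\le1/2$, where the type $\theta_0$ acts uniformly at random.

For these targets, the optimal value $V_H^*$ with horizon $H$ is a computable rational, and $V_H^*$ increases to $V^*$. Discounted values can be approximated by truncating the horizon. The issue is whether one can tell how long a horizon is long enough for $V^*$.

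### 3.2 DESIGNING THE OBSERVER

A *program* is a finite MDP without rewards in which each state has its own set of available actions, and a final state $g$ has none. A *statistic* is a function of histories of the form $F(h)=F^0\prod_t\omega(s_t,a_t)$, with a rational initial value $F^0>0$ and rational weights $\omega\ge0$. It is *positive* if all its weights are positive. Products and reciprocals of positive statistics are positive statistics.

**Lemma 1.** *Let $(F_\theta)_{\theta\in\Theta}$ be statistics of a program, at least one of them positive. By adding actions that lead to $s_\infty$, the program can be made into an OAMDP$_{BU}$ in which $b(\theta)\propto F_\theta(h)$ after every history $h$ of the program. The initial values affect only the prior. If all statistics are positive, the observer is a BST observer. A type with $F_\theta\equiv1$ acts uniformly at random.*

*Proof.* Take an action set $A$ whose size exceeds both the number of available actions at $s$ and $\sum_a\omega_\theta(s,a)$, for all $s$ and $\theta$. Unavailable actions lead to $s_\infty$. Set $\hat\pi(s,a\mid\theta)=\omega_\theta(s,a)/|A|$ for available actions, and spread the remaining mass evenly over the others. Let $b_0(\theta)\propto F_\theta^0$. The factors $1/|A|$ and $T(s,a,s')$ cancel in Bayes' rule, which gives $b(\theta)\propto F_\theta(h)$. Weights equal to $1$ give the uniform policy.

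If all weights are positive, give type $\theta$ the reward

$$R_\theta(s,a)=\ln\hat\pi(s,a\mid\theta)-\max_{a'}\ln\hat\pi(s,a'\mid\theta).$$

Its maximum at every state is $0$. The optimal value function is therefore $0$ and $Q^*(\cdot\mid\theta)=R_\theta$, so $\hat\pi$ is the BST policy with $\beta=1$. □

The added actions forfeit the goal, so we ignore them from now on.

## 4 RELATIONSHIP TO POMDP AND WEIGHTED MODELS

The inapproximability of POMDPs (Madani et al., 2003, building on Condon and Lipton, 1989) uses a hidden state that changes randomly. When the only hidden variable is a fixed environment, reachability values are approximable (Raskin and Sankur, 2014; Chatterjee et al., 2025; Bordais and Raskin, 2026). The same holds for posterior-deterministic POMDPs (Fijalkow et al., 2026). Our setting differs in two ways. The objective depends on the belief, and the agent can steer that belief, since it need not behave like any of the types.

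Randour et al. (2017, Theorem 12) prove that exact percentile queries are undecidable for MDPs with several integer weights. Reductions of this kind check a simulated counter machine by random audits that end the run. A false step made late is then almost never examined, and no constant gap results. We adapt such audits in Theorem 3, where unbounded costs compensate for small probabilities. Theorem 1 needs a different mechanism.

Under deterministic dynamics, the verdict problem compares two sums of exponentials. Such comparisons underlie containment for finitely ambiguous probabilistic automata, which Daviaud et al. (2021) leave open. Our proof needs stochastic transitions and does not settle that problem.

Several ingredients of Section 5 have precedents.

- Counters that cannot be tested during a run are the blind counters of Greibach (1978).
- Representing a variable by two runs with opposite weights follows the undecidability proof for tropical automata by Almagor et al. (2022).
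- Iterated square roots produce $\log\log$ numbers of adaptive rounds in batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016).
- Certifying that a set is large by making it hit a random target is due to Goldwasser and Sipser (1986).
- Powers of two multiplicatively independent integers are a known source of undecidability in first-order logic over the reals (Hieronymi, 2010).

To our knowledge, their combination into a verifier that reads only final counts is new.

## 5 VERIFYING A COMPUTATION FROM COUNTS

A *blind program* is a program with finitely many integer counters, in which each available state-action pair adds a fixed vector to the counters. The counters never affect transitions or the availability of actions, although the agent knows their values. A random increment is implemented by a random transition to an intermediate state whose only action performs the increment.

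Our program has six *output counters* $u_j,v_j,w_j$ ($j=1,2$), which never decrease. All other counters are *check counters*. A run is *accepted with tolerance $\eta$* if it reaches the final state and, at that moment,

- **(C0)** all check counters are $0$;
- **(C1)** $|u_1\ln2-v_1\ln3|<\eta\,2^{-w_1}$;
- **(C2)** $|u_2\ln2-v_2\ln3|<\eta\,2^{-w_2}$.

**Proposition 1.** *For every $\varepsilon\in(0,1)$, there is a blind program with the following property. Let one designated check counter start at $n$ and all other counters at $0$.*

1. *If $n\in W$, some policy is accepted with tolerance $1/3$ with probability at least $1-\varepsilon$.*
2. *If $n\notin W$, every policy is accepted with tolerance $1$ with probability at most $\varepsilon$.*

Intuitively, the agent must remove an error of size $r$. Removing an error creates a new random error of about its square root elsewhere, so about $\log_2\log_2 r$ successive corrections are needed. Conditions (C1) and (C2) force $r$ to be so large that the agent has only a bounded number of corrections to spare. The opportunities for correction are scheduled by a path in $\Gamma$, and one false test wastes more of them than the agent can afford.

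### 5.1 THE PROGRAM

Choose a positive integer $\ell$ with $d\,2^{13-\ell}\le\varepsilon$, and let $U=\ell+\kappa+7$. For integers $\lambda$, called *levels*, define

$$\rho_\lambda=2^{2^\lambda-\lambda},\qquad \bar\rho_\lambda=2^{2^\lambda+\lambda}.$$

Four check counters are named $\mathit{input}$, $\mathit{depth}$, $\mathit{budget}$ and $\mathit{tosses}$. The counter $\mathit{input}$ starts at $n$. In addition, for each variable $x_i$ and sign $\sigma\in\{-1,1\}$, there is a *track* $(i,\sigma)$ consisting of *cells* numbered $0,\dots,3U$. Each cell is a vector of four check counters.

A *pass* has disjoint sets of *source* and *target* cells. It consists of as many steps as the agent likes, possibly none. In each step, the agent adds to each source a vector of its choice from $\{-1,0,1\}^4$. Then a fresh uniformly random vector from $\{-1,1\}^4$ is added to every target.

**Stage 1 (Commitment)** The agent runs four loops, each as many times as it likes. The first and third must run at least once.

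1. Add $1$ to $w_2$ and $\mathit{depth}$, and add $5\kappa^2$ to $w_1$ and $\mathit{budget}$.
2. Add $1$ to $w_1$ and $\mathit{budget}$.
3. Add $1$ to $u_1$, to $\mathit{tosses}$, and to the first coordinate of cell $0$ of every track.
4. Add $1$ to $v_1$.

Then $\ell$ is subtracted from $\mathit{depth}$. We write $N=w_2$, $m=w_1$ and $r=u_1$. These values do not change again. The possible triples are exactly those with $N\ge1$, $m\ge5\kappa^2N$ and $r\ge1$.

**Stage 2 (Challenge)** The agent runs three more loops, in order.

1. Subtract $1$ from $\mathit{tosses}$ and add a fair random bit to $u_2$.
2. Subtract $1$ from $\mathit{budget}$ and add a bit of the agent's choice to $u_2$.
3. Add $1$ to $v_2$.

Under (C0), we have $u_2=X+a$, where $X$ is the sum of the first $r$ random bits and $0\le a\le m$.

**Stage 3 (Simulation)** The agent follows any path in $\Gamma$ from the initial to the final vertex. Nothing prevents false tests. Each use of the marked loop subtracts $1$ from $\mathit{input}$.

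Each edge taken starts a *round*. The agent chooses a *base length* $k\in\{2U,2U+1\}$, which is subtracted from $\mathit{depth}$. If the edge changes $x_i$ by $\Delta_i\in\{-1,0,1\}$, then track $(i,\sigma)$ receives

$$k'=k+\sigma U\Delta_i\in[U,3U+1]$$

passes. Written as source $\to$ target, they are, in order,

$$0\to1,\quad 1\to2,\quad\dots,\quad (k'-2)\to(k'-1),\quad (k'-1)\to0.$$

The tracks are processed one after another, with one exception. In a round for $zero(i)$, the first passes of tracks $(i,1)$ and $(i,-1)$ are *merged* into one pass at the start of the round. Its sources are the two cells numbered $0$, and its targets are the two cells numbered $1$. It counts as a pass of both tracks.

After any number of rounds, the number of passes that track $(i,\sigma)$ has received is

$$(\text{sum of the base lengths so far})+\sigma Ux_i. \tag{2}$$

Let $K$ be the sum of all base lengths. Under (C0), $K=N-\ell$.

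**Stage 4 (Cleanup)** A chain of exactly $\bar\rho_{\ell+4}$ steps leads to the final state. In each step, the agent adds to each cell a vector of its choice from $\{-1,0,1\}^4$.

The program is finite and does not depend on $n$.

### 5.2 THE INITIAL ERROR MUST BE LARGE

**Lemma 2.** *Fix an outcome of Stage 1 that satisfies (C1) with tolerance $1$. Then $r>2^{m/\kappa-1}$, and the conditional probability of acceptance with tolerance $1$ is at most $30\,m\,2^{-N}$.*

*Proof.* As $\ln3>1$, (C1) gives $\langle r\alpha\rangle<2^{-m}$. The first claim follows from (1).

Let $\delta=2^{-N}$ and $Q=(2/\delta)^\kappa$. Choose coprime $p,q$ with $1\le q\le Q$ and $|q\alpha-p|<1/Q$. By (1), $q>1/\delta$. Moreover,

$$r>2^{5\kappa N-1}\ge2^{2\kappa(N+1)}=Q^2\ge q^2,$$

so every atom of $X$ has mass at most $1/q$.

Consider $q$ consecutive integers $z+j$, where $0\le j<q$. We have $|j\alpha-jp/q|<1/q<\delta$. Hence $\langle(z+j)\alpha\rangle<\delta$ implies $\langle z\alpha+jp/q\rangle<2\delta$. The points $z\alpha+jp/q$ are equally spaced modulo $1$, so this happens for at most $4\delta q+1\le5\delta q$ values of $j$.

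Acceptance requires $X$ to lie in

$$E=\{z\in\mathbb Z:\ \langle(z+a)\alpha\rangle<\delta\text{ for some integer }0\le a\le m\}.$$

By the preceding count, $E$ contains at most $5(m+1)\delta q$ of any $q$ consecutive integers.

Cut $\mathbb Z$ into blocks of length $q$, with one block starting at a mode of $X$. In each of the two blocks adjacent to that cut, the largest atom is at most $1/q$. By unimodality, the largest atom in any other block is at most $1/q$ times the mass of the neighboring block nearer the mode. The largest atoms of all blocks therefore sum to at most $3/q$. Thus $Pr(X\in E)\le15(m+1)\delta\le30m\delta$. □

### 5.3 A PASS REMOVES AT MOST ONE LEVEL

An agent could prolong a pass in the hope that the noise cancels itself. We use four-dimensional cells so that this rarely works.

**Lemma 3.** *Let $\lambda\ge2$. Suppose that a pass starts with $\|y\|\ge\rho_\lambda$ for one of its sources or targets $y$. Let $y'$ be one of its targets, possibly $y$ itself, fixed at the start of the pass. Under any policy, the conditional probability that the pass ends with both $\|y\|<\rho_{\lambda-1}$ and $\|y'\|<\rho_{\lambda-1}$ is at most $2^{16-\lambda}$.*

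*Proof.* Put $\rho=\rho_{\lambda-1}$ and $t_0=\rho_\lambda/2$. These are integers with $\rho\le t_0$. Each step changes $\|y\|$ by at most $1$, so the event requires at least $t_0$ steps.

Extend the noise of the pass to an infinite independent sequence. Let $Z_t$ be the initial value of $y'$ plus the first $t$ noise vectors. It suffices to bound the probability $P$ that $\|Z_t\|<\rho$ for some $t\ge t_0$.

Suppose that such a time exists, and let $\tau$ be the first one. For each integer $0\le j\le\rho^2/8$, the strong Markov property and Chebyshev's inequality show that $\|Z_{\tau+j}-Z_\tau\|\ge\rho$ has conditional probability at most $4j/\rho^2\le1/2$. Counting expected visits to the ball of radius $2\rho$, and using the independence of the four coordinates, we get

$$P\cdot\frac{\rho^2}{16}\ \le\ \sum_{t\ge t_0}Pr(\|Z_t\|<2\rho)\ \le\ \sum_{t\ge t_0}\Big(\frac{4\rho}{\sqrt t}\Big)^4\ \le\ \frac{512\rho^4}{t_0}.$$

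Since $\rho^2/t_0=2^{3-\lambda}$, it follows that $P\le2^{13}\rho^2/t_0=2^{16-\lambda}$. □

### 5.4 HALTING INPUTS ARE ACCEPTED

*Proof of Proposition 1, part 1.* Let $n\in W$, and take a valid path that uses the marked loop $n$ times. By appending $nop$ edges and choosing the base lengths, the agent can make $K$ equal to any sufficiently large integer.

Choose coprime $p,q$ with $|q\alpha-p|<1/q$, and define $N$ by $2^{N+3}\le q<2^{N+4}$. Take $q$ large enough that $q\ge5\kappa^2N$ and $K=N-\ell$ is attainable. The agent commits to this $N$ and to $m=q$. By Dirichlet's theorem, it can choose $1\le r\le2^{m+2}$ with $\langle r\alpha\rangle<2^{-m-2}$. Taking $v_1$ nearest to $r\alpha$ satisfies (C1) with tolerance $1/3$, because $(\ln3)/4<1/3$. Note that $r\le\bar\rho_{N+4}$.

In Stage 2, the agent runs the first two loops exactly $r$ and $m$ times. For every $X$, one of the equally spaced points $X\alpha+ap/q$, $0\le a<q$, is within $1/(2q)$ of an integer. For this $a$,

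$$\langle(X+a)\alpha\rangle<\frac{3}{2q}\le\frac3{16}\,2^{-N}.$$

Taking $u_2=X+a$ and $v_2$ nearest to $u_2\alpha$ satisfies (C2) with tolerance $1/3$.

In each pass of Stage 3, the agent brings the sources to zero in as few steps as possible and stops. We maintain the following invariant. After a track has received $j$ passes, all its cells are zero except possibly the source of its next pass, whose norm is at most $\bar\rho_{N+4-j}$. We call $N+4-j$ the level of the track.

The invariant holds initially. At a merged pass, $x_i=0$, so by (2) the two tracks are at the same level. A pass at level $\lambda$ lasts at most $\bar\rho_\lambda$ steps, and its length is determined when it starts. By Chebyshev's inequality, it breaks the invariant with probability at most

$$4\bar\rho_\lambda/\bar\rho_{\lambda-1}^{\,2}=2^{4-\lambda}.$$

All variables end at $0$, so each track receives exactly $K=N-\ell$ passes. The total failure probability is at most $2d\sum_{\lambda\ge\ell+5}2^{4-\lambda}=2d\,2^{-\ell}\le\varepsilon$. If no failure occurs, every cell ends Stage 3 with norm at most $\bar\rho_{\ell+4}$. Stage 4 then brings all cells to zero, and (C0) holds. □

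### 5.5 NON-HALTING INPUTS ARE REJECTED

*Proof of Proposition 1, part 2.* Let $n\notin W$. Fix a policy and condition on the outcome of Stage 1. We may assume that (C1) holds and that $N\ge\ell+2U$, since acceptance is otherwise impossible.

If $m\le2^{N-\ell}$, Lemma 2 bounds the acceptance probability by $30\cdot2^{-\ell}\le\varepsilon$. Otherwise, let $\Lambda=N-\ell-\kappa\ge1$. Lemma 2 and $\kappa\le2^\kappa$ give

$$r>2^{2^{\Lambda}-1}\ge\rho_\Lambda.$$

**Tokens** We follow the errors with $4d$ tokens, which exist only in the analysis. There is one for each triple $(i,\sigma,\sigma')$ of a variable index and two signs. It starts at level $\Lambda$ in cell $0$ of track $(i,\sigma)$.

A pass *touches* a token if, when the pass starts, the token's cell is one of its sources or targets. A touch lowers the token's level from $\lambda$ to $\lambda-1$, and its position is updated as follows.

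- If its cell is a target, it stays.
- If its cell is a source and ends the pass with norm at least $\rho_{\lambda-1}$, it stays.
- Otherwise, it moves to the target on its current track. The one exception is the merged pass of the first false $zero(i)$ test, where it moves to the target on track $(i,\sigma')$.

In every case, the possible destination is known when the pass starts.

Say that a token *fails* if, between passes, it is at some level $\lambda\ge\ell+5$ in a cell of norm less than $\rho_\lambda$. No token fails initially, and passes that do not touch a token leave its cell unchanged. A token leaves each level at most once. By Lemma 3, the probability that some token fails is at most

$$4d\sum_{\lambda\ge\ell+6}2^{16-\lambda}=d\,2^{13-\ell}\le\varepsilon.$$

It remains to show that some token fails on every accepted run. The path of such a run uses the marked loop $n$ times, so it contains a false test.

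**Claim.** *If the path contains a false test, some token is touched at most $K-U+2$ times.*

First suppose that some variable ends with $x_i\ne0$, and let $\sigma=-\mathrm{sign}(x_i)$. The token $(i,\sigma,\sigma)$ never leaves its track. By (2), that track receives at most $K-U$ passes.

Now suppose that all variables end at $0$. Let round $\tau$ be the first false test. Say that it is $zero(i)$ and is taken with $x_i=x\ne0$. Let $\sigma=-\mathrm{sign}(x)$, and consider the token $(i,\sigma,-\sigma)$.

If this token changes track in round $\tau$, then it is on track $(i,\sigma)$ while $x_i$ goes from $0$ to $x$, and on track $(i,-\sigma)$ while $x_i$ returns to $0$. The number of touches is at most

$$K+\sigma Ux+(-\sigma)U(-x)=K-2U|x|\le K-2U.$$

If it does not change track, it remains on a track that receives exactly $K$ passes. We show that at least $U-2$ of these miss it. Let $j$ be its cell at the start of round $\tau$.

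- If $j=0$, it stayed during the merged pass. Every other pass of its track in that round misses it, except the last. This gives at least $2U-2$ misses.
- If $j\ge U$, the passes of round $\tau$ with sources $0,\dots,U-2$ miss it.
- If $1\le j<U$, the $j-1$ passes of round $\tau$ with sources $0,\dots,j-2$ miss it. Also, $\tau$ is not the first round, and the $U-1-j$ passes of round $\tau-1$ with sources $j+1,\dots,U-1$ missed it. Indeed, a token touched by one of those passes would have ended that round in cell $0$ or in a cell above $j$. Together, these are $U-2$ misses.

This proves the claim.

On an accepted run, $K=N-\ell$. The token given by the claim therefore ends Stage 3 at level at least

$$\Lambda-(K-U+2)=U-\kappa-2=\ell+5.$$

If it has not failed, its cell has norm at least $\rho_{\ell+5}>\bar\rho_{\ell+4}$. Stage 4 cannot bring that cell to zero, which contradicts (C0). □

## 6 THE COMPLEXITY OF GOAL-DIRECTED OAMDP$_{BU}$

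We now show that one Bayesian decision can check (C0), (C1) and (C2) together.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, there is a fixed goal-directed OAMDP$_{BU}$ with ten types, a BST observer and a verdict target, together with a computable sequence of rational priors $b_0^n$, such that under the prior $b_0^n$,*

$$V^*\ge1-\varepsilon\ \text{ if } n\in W,\qquad V^*\le\varepsilon\ \text{ if } n\notin W.$$

*Proof.* Take the program of Proposition 1. Assign distinct primes $p_1,p_2,\dots$ to its check counters $c_1,c_2,\dots$, where $c_1=\mathit{input}$, and let $L_0=\prod_ip_i^{c_i}$. Choose an integer $D$ such that every step multiplies $L_0$ by a fraction whose numerator and denominator are at most $D$. At time $t$, let $\delta_0=p_1^{-n}D^{-t}$.

Then $L_0$ is a ratio of two positive integers that are at most $1/\delta_0$. For integers $a>a'\ge1$, we have $\ln(a/a')\ge1/a$. Hence $|\ln L_0|<\delta_0$ iff $L_0=1$, which is equivalent to (C0).

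For $j=1,2$, let $L_j=2^{u_j}3^{-v_j}$ and $\delta_j=2^{-w_j}$. All $L_j$ and $\delta_j$ are positive statistics, and $\delta_j\le1$. Apply Lemma 1 with the ten types

$$\Theta_+:\ \ 1,\ \ 2\delta_0^{-2},\ \ 2\delta_1^{-2},\ \ 2\delta_2^{-2};\qquad\quad \Theta\setminus\Theta_+:\ \ L_j\delta_j^{-2},\ \ L_j^{-1}\delta_j^{-2}\quad(j=0,1,2).$$

Only the initial values, and hence only the prior, depend on $n$. The verdict $b(\Theta_+)>1/2$ is equivalent to

$$\sum_{j=0}^2\frac{L_j+L_j^{-1}-2}{\delta_j^2}<1. \tag{3}$$

We have $e^x+e^{-x}-2\ge x^2$ for all $x$. So (3) at the goal implies $|\ln L_j|<\delta_j$ for each $j$, which is acceptance with tolerance $1$.

We also have $e^x+e^{-x}-2\le2x^2$ for $|x|\le1$. So acceptance with tolerance $1/3$ makes the left side of (3) at most $4/9$. The theorem follows from Proposition 1. □

**Corollary 1.** *Let $0<c<1/2$. There is a fixed ten-type goal-directed OAMDP$_{BU}$ for which no algorithm, given the prior, can approximate $V^*$ within additive error $c$, or find a horizon $H$ with $V_H^*\ge V^*-c$. Approximation within $c$ is also impossible for the optimal long-run average reward of a fixed ten-type OAMDP$_{BU}$ with threshold rewards in $\{0,1\}$.*

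*Proof.* Take $\varepsilon<1/2-c$. Comparing an approximation with $1/2$ would decide $W$. Since $V_H^*$ is computable, finding $H$ would provide such an approximation. For the last claim, make $g$ absorbing. All types act uniformly there, so the belief no longer changes, and the expected long-run average reward equals the success probability. □

Since $V_H^*$ increases to $V^*$, the statement $V^*>1/2$ is semidecidable. The gap problem of Theorem 1 is therefore exactly as hard as the halting problem.

We next reduce the number of types, at the price of a smaller gap and some zero likelihoods.

**Theorem 2.** *For every $\varepsilon\in(0,1/16)$ and each of the following cases, there is a fixed goal-directed OAMDP$_{BU}$, with zero likelihoods allowed, and a computable sequence of priors $b_0^n$ such that $V^*\ge1-\varepsilon$ if $n\in W$, and*

1. *with three types and the obfuscation target, $V^*\le3/4+\varepsilon$ if $n\notin W$;*
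2. *with four types and the explicability target, $V^*\le7/8+\varepsilon$ if $n\notin W$.*

*Proof.* Add three counters $u,v,w$, initially $0$, to the program of Proposition 1. Assign distinct primes $p_c\ge5$ to all its original counters $c$, including the output counters. Define the statistics

$$L=2^u3^{-v}\prod_cp_c^{\,c},\qquad\delta=2^{-w-1}.$$

We extend the program beyond its old final state. A fair coin selects $j\in\{1,2\}$. The agent may then transfer any number of units from $u_j$ to $u$, from $v_j$ to $v$, and from $w_j$ to $w$. It may also decrement the other three output counters freely. When it stops, a second fair coin selects one of two audits.

- In the *window audit*, the agent goes directly to $g$.
- In the *exactness audit*, a step of weight zero sets $\delta$ to $0$. The agent may then decrement $u$ and $v$ freely before going to $g$.

For part 1, apply Lemma 1 to the statistics $1,L,\delta$. No type has posterior above $1/2$ iff each statistic is at most the sum of the other two. As $\delta\le1/2$, this means $|L-1|\le\delta$. The condition has three properties:

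- (a) In the exactness audit, it holds iff $L=1$.
- (b) In the window audit, it holds if $|\ln L|<2^{-w}/3$.
- (c) In the window audit, it fails if $|\ln L|\ge2^{-w}$.

Here (b) and (c) follow from $e^{x/3}-1\le x/2<1-e^{-x}$ for $0<x\le1$.

If the original run was accepted with tolerance $1/3$, the agent brings all output counters to zero. It can then pass either audit, by (a) and (b).

Suppose instead that the run reached the old final state and was not accepted with tolerance $1$. With probability at least $1/2$, the first coin selects a $j$ for which (C0) or (C$j$) is violated. If some original counter is nonzero after the transfers, the exactness audit fails by unique factorization. Otherwise, (C0) holds and $(u,v,w)$ equals the old value of $(u_j,v_j,w_j)$, so the window audit fails by (c). The agent therefore fails with conditional probability at least $1/4$, which proves part 1.

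For part 2, use the statistics $1,L,L^{-1},\delta$, where the first belongs to $\theta_0$. By Lemma 1, this type acts uniformly at random. Just before $g$, a third fair coin sets either the second or the third statistic to zero. The target is met for both outcomes of this coin iff $\min(L,L^{-1})\ge1-\delta$ before the toss. This condition also has properties (a)–(c). The same argument applies, with $1/8$ in place of $1/4$. □

Finally, we consider a criterion with no threshold. Miura and Zilberstein (2021) suggest measuring legibility by the Kullback-Leibler divergence between the belief that is certain of the true type $\theta^*$ and the observer's belief. This divergence is $-\ln b(\theta^*)$. Let $C^*$ be the infimum of its expectation at the goal, over policies that reach the goal with probability one.

**Theorem 3.** *There is a fixed OAMDP$_{BU}$ with a BST observer such that, given $n$ and a rational $\varepsilon\in(0,1)$, one can compute a prior for which $C^*\le\varepsilon$ if $n\notin W$, and $C^*\ge1/\varepsilon$ if $n\in W$. Hence $C^*$ cannot be approximated within any fixed additive error or factor.*

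*Proof.* We simulate the deterministic register machine directly, treating its halt instruction as an idle loop. A blind program keeps two banks of $d+1$ counters. The *active* bank $y=(y_0,\dots,y_d)$ represents the register values $y_i/y_0$. It starts at $Y\cdot(1,n,0,\dots,0)$, and the other bank starts at $0$. Here $Y=100J(n+1)$, where $J$ is an integer with

$$J\ln2\ge(4d+4)/\varepsilon+\ln(2/\varepsilon).$$

In round $t\ge1$, the agent declares which branch of the current instruction applies, and control follows that branch. Let $M_t$ be the linear map that adds $\Delta y_0$ to $y_i$, where $\Delta$ is the declared change to register $i$. As often as it likes, the agent chooses $z\in\{-1,0,1\}^{d+1}$, subtracts $z$ from the active bank, and adds $8M_tz$ to the other bank. The banks then exchange roles.

With probability $1/2$, the next round begins. Otherwise, one signed coordinate is *audited*, chosen uniformly from the following:

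- each coordinate of the inactive bank, with either sign;
- $-y_i$ for each $i\ge1$;
- $+y_i$, if the zero branch for register $i$ was just declared;
- $+y_0$, if control is at the halt instruction.

The type $\theta^*$ has statistic $1$. Each of the $4d+4$ signed counters $c$ has a type with statistic $(\varepsilon/2)2^c$. After an audit, the agent may repeatedly halve the statistics of all types other than $\theta^*$ and the audited one, and then it goes to $g$. By Lemma 1, this defines a fixed OAMDP$_{BU}$ with a BST observer, in which only the prior depends on $n$ and $\varepsilon$.

If $n\notin W$, the agent declares correctly and empties the active bank in each round. Every audited coordinate is then at most $0$. After enough halving, the cost is at most $\ln(1+\varepsilon)\le\varepsilon$. An audit occurs with probability one.

Now let $n\in W$, and suppose that some policy reaching the goal with probability one has cost at most $1/\varepsilon$. By fixing its internal randomness, we may assume it is deterministic. The play without audits is then a single infinite sequence of rounds. Each possible audit in round $t$ has probability at least $2^{-t}/(4d+4)$, and auditing $c$ costs at least $c\ln2-\ln(2/\varepsilon)$. Costs are nonnegative, so

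$$\text{every coordinate that can be audited in round } t \text{ is at most } J2^t. \tag{4}$$

Let $y^t$ and $z^t$ be the active and inactive banks after round $t$. Then

$$y^t=8M_t(y^{t-1}-z^t)+z^{t-1}.$$

Put $\tilde y^t=y^t/(8^tY)$. By (4) and $\|M_t\|\le2$,

$$\tilde y^t=M_t\tilde y^{t-1}+f^t,\qquad\|f^t\|\le\frac{17J\,4^{-t}}{Y}=\frac{0.17\cdot4^{-t}}{n+1}.$$

Let $x_i^t$ be the register values obtained by applying the declared changes, so that $|x_i^t|\le n+t$. The difference $\tilde y_i^t-x_i^t\tilde y_0^t$ starts at $0$ and changes by $f_i^t-x_i^tf_0^t$ in round $t$. Since $\sum_{t\ge1}(1+t)4^{-t}<1$, we obtain for all $t$

$$|\tilde y_i^t-x_i^t\tilde y_0^t|<0.17,\qquad|\tilde y_0^t-1|<0.17.$$

The machine halts on $n$, so the agent eventually makes a wrong declaration or reaches the halt instruction. Consider the first round $t$ in which either happens. A wrong zero branch has $x_i^t\ge1$, so $\tilde y_i^t>1/2$. A wrong decrement has $x_i^t=-1$, so $-\tilde y_i^t>1/2$. At the halt instruction, $\tilde y_0^t>1/2$. In each case, a coordinate that can be audited exceeds $8^tY/2>J2^t$, which contradicts (4). □

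The low-cost policy in this proof has infinite expected duration. In contrast, the successful policy for Theorem 1 finishes within a bounded time for each halting input, although that bound is not dominated by any computable function of $n$.

## 7 CONCLUSION

We show that undiscounted, goal-directed observer-aware planning cannot be approximated. For a yes/no verdict about ten types, the undecidable gap is arbitrarily close to the whole unit interval (Theorem 1). Constant gaps hold for obfuscation and explicability thresholds with three and four types when zero likelihoods are allowed (Theorem 2). The gap is unbounded for Kullback-Leibler legibility at the goal (Theorem 3).

A passive observer, full observability and a fixed type are therefore not enough to make values computable. A general approximation guarantee needs a further assumption, such as a horizon, a discount factor, step costs, or a restriction on the reward.

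Our instances are constructed for the reductions. They contain dead ends, and the threshold results depend on very small differences between posteriors. Two natural cases remain open: bounded continuous rewards at the goal, and the verdict target in which $\Theta_+$ is a single type.
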